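# The Exact Price of a Few Adaptive Individuals in Differential Privacy under Continual Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bun, Gaboardi, and Wagaman [BGW26] separated oblivious from adaptive differential privacy under continual observation, using an adversary that reacts to every output. We ask what happens when only $r$ of $T$ arriving individuals react, and the algorithm does not know which ones.

We determine the worst-case cost exactly. If a problem can be solved with pure privacy parameter $\varepsilon$ and negligible failure probability on fixed streams, then tolerating $r$ adaptive individuals with failure probability $\beta$ costs
$$\min_{r\le m\le T}\left\{(m+1)\varepsilon+\ln\max\left\{1,\ \frac{1-\beta}{\beta}\left(\frac{\binom Tr}{\binom mr}-1\right)\right\}\right\}.$$
A black-box transformation achieves this value, and for some problems no algorithm does better. For fixed $\varepsilon,r,\beta$ it equals $r\ln T+O(1)$. We also find the leading term under approximate privacy, and we show that the separation of [BGW26] survives when just one individual copies one output.

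## 1 Introduction

Differential privacy (DP) [DMNS16] limits what an algorithm's output reveals about any one person. Under *continual observation* [DNPR10, CSS11], records arrive one at a time, and the algorithm publishes an answer after each. The stream is *oblivious* if it is fixed beforehand. It is *adaptive* if records may depend on earlier answers [JRSS23].

Adaptive streams are harder. Bun, Gaboardi, and Wagaman [BGW26] gave a problem on which one run of randomized response stays accurate for exponentially many oblivious steps, while no private algorithm survives a constant number of adaptive steps. Li, Wang, and Ye [LWY26] proved a separation for selecting an attribute with a small sum. Both attacks react to the algorithm again and again.

Suppose instead that only $r$ records depend on the published answers. If the algorithm knew which ones, it could restart an oblivious $\varepsilon$-DP algorithm at each of them and pay $(r+1)\varepsilon$. Without that knowledge, it could restart whenever its answer becomes wrong. But the records that make an answer wrong are themselves private, so the restart times leak information. This leads to our question.

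> *How much privacy does it cost to tolerate $r$ adaptive individuals hidden in an otherwise oblivious stream?*

For pure DP, we answer it exactly for every $r$.

### 1.1 Our Results

Answers are published at steps $0,1,\dots,T$. Fix $1\le r\le T$ and a failure probability $\beta\in(0,1)$. Define
$$\lambda_m=\frac{\binom mr}{\binom Tr},\qquad \ell_m=\ln\max\left\{1,\frac{(1-\beta)(1-\lambda_m)}{\beta\lambda_m}\right\},\qquad \Phi(a)=\min_{r\le m\le T}\{(m+1)a+\ell_m\}.\tag{1}$$
Here $\lambda_m=0$ for $m<r$, and $\ell_m$ is used only for $m\ge r$.

Consider all problems that have an $(\varepsilon,0)$-DP oblivious algorithm with sufficiently small failure probability. The *price* is the least privacy parameter at which all of them can be solved, with failure probability $\beta$, in the presence of $r$ adaptive individuals (Definition 2.3).

**Theorem 1.1** (Theorems 3.1 and 3.3, informal)**.**

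1. Under pure DP, the price is exactly $\Phi(\varepsilon)$.
2. Let $\varepsilon\le1$ and $\beta\le\frac12$, and suppose $\Psi=\Phi(\varepsilon\tanh(\varepsilon/2))$ is at least $25$. Under approximate DP with $0<\delta\le 1/(4\sqrt\Psi)$, the price lies between $\Psi-5\sqrt\Psi$ and $\Psi+3\sqrt{\Psi\ln(1/\delta)}$.

The lower bounds hold even if the $r$ adaptive positions are fixed in advance. The upper bounds hold even if the adversary may rewrite the whole remaining stream at $r$ moments of its choice. Privacy always holds against fully adaptive adversaries.

For $\varepsilon\le1$ and $\beta\le\frac14$, Proposition 3.7 gives
$$\Phi(\varepsilon)=\Theta\left(\min\left\{\varepsilon T,\ r\ln\left(1+\frac{\varepsilon T}{r}\right)+\ln\frac1\beta\right\}\right).$$
The formula has three notable regimes.

* **Few adaptive individuals.** For fixed $\varepsilon,r,\beta$, the price is $r\ln T+O(1)$. Approximate DP with $\delta\le1/\ln T$ does not improve the leading term.
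* **High privacy or high confidence.** If $\varepsilon T\le1$, one adaptive individual costs as much as $T$ of them, up to a constant factor. If $\beta\le e^{-\varepsilon T}/(2T)$, one costs exactly as much as $T$.
* **Full adaptivity.** For $r=T$ the price is $(T+1)\varepsilon$, so restarting at every step is optimal. It is also optimal along the whole approximate-DP tradeoff curve, up to a factor $1-\beta$ in $\delta$ (Theorem 3.3).

The exact lower bound uses a specially built problem of very large dimension. The power of a single individual is already visible in the correlated vector problem of [BGW26].

**Theorem 1.2** (Theorem 4.2, informal)**.** The impossibility result of [BGW26] holds, with the same privacy and accuracy parameters, even when only one record is adaptive. That record arrives at a predetermined time and copies the preceding output. With a tighter accuracy tolerance and dimension $T^3$, one such record raises the necessary privacy parameter from $O(1)$ to $\frac12\ln T-O(1)$.

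**Techniques.** Our algorithm restarts exactly $m$ times, hiding up to $r$ necessary restarts among random ones. With a small probability it ignores the data when scheduling restarts, which makes every schedule possible on every input. The term $(m+1)\varepsilon$ pays for the copies of the oblivious algorithm, and $\ell_m$ pays for the schedule.

The lower bound must show that every algorithm pays both terms, and that they add. We first define a *fresh* answer from the outputs alone, without assuming that the algorithm restarts anything. Fresh answers leak as much as independent runs of randomized response, and a single random *probe* record rules out any answer that is not fresh. We then mask the records with a key shared among the holders of the sensitive bits. Changing one person's record now flips a bit, disables one set of probes, and enables another. The three likelihood ratios multiply to give (1).

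### 1.2 Related Work

Our hard problems build on that of [BGW26], which adapts the correlated vector queries of Bun, Steinke, and Ullman [BSU17]. The result of [BGW26] amounts to a gap of order $\sqrt T$ in the privacy parameter under full adaptivity. The separation of [LWY26] concerns additive error, also against an adversary that adapts repeatedly. To our knowledge, the privacy cost of a bounded number of adaptive records has not been studied, and the exact worst-case cost was not known even for $r=T$.

Our stronger adversary is the *bounded interruptions* adversary of Sadigurschi, Shechner, and Stemmer [SSS23], who study space complexity. For real-valued estimation they use $O(r)$ copies of an oblivious algorithm and detect failures by comparing copies. That test is unavailable for search problems, where two correct answers need not be close.

Replacing a compromised copy with a new one is the sketch switching technique of [BJWY20]. Hiding real switches among random ones appears in the private experts algorithm of Asi, Feldman, Koren, and Talwar [AFKT23]. Our approximate-DP analysis uses the martingale argument of [DRV10], and the curve we match for $r=T$ is the optimal composition bound of [KOV15].

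Denisov et al. [DMRST22] showed that a purely private oblivious algorithm remains private on adaptive streams. The price studied here is therefore the cost of staying accurate.

### 1.3 Open Questions

In our problems a single record can invalidate an answer. *What is the exact price if each answer may disregard $k$ records?*

Our exact lower bound takes the dimension exponential in $T$. *Does it hold with polynomial dimension?* Theorem 4.2 recovers half of the leading term when $r=1$.

## 2 Preliminaries

A *problem with horizon $T$* has a setup phase, in which records arrive and nothing is output, followed by steps $0,\dots,T$. At step $t$ one record arrives, and the algorithm outputs $y^t$. The problem specifies which outputs are *valid*, as a function of the records received so far. Records and outputs come from finite sets. We write $[T]=\{1,\dots,T\}$, and $\odot$ denotes the coordinatewise product.

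### 2.1 Privacy under Continual Observation

Two distributions $P,Q$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

**Definition 2.1** ([DNPR10, CSS11, JRSS23])**.** An algorithm is *obliviously $(\varepsilon,\delta)$-DP* if its output sequences are $(\varepsilon,\delta)$-indistinguishable on any two fixed streams that differ in one record.

In the *privacy game*, an adversary chooses each record after seeing all earlier outputs. At one position of its choice it submits two records. The algorithm receives the left or the right one, according to a hidden side $s\in\{L,R\}$. The algorithm is *adaptively $(\varepsilon,\delta)$-DP* if every adversary's views on the two sides, including its own coins, are $(\varepsilon,\delta)$-indistinguishable.

### 2.2 Accuracy on Partly Adaptive Streams

**Definition 2.2.** An *$r$-interruption adversary* [SSS23] starts with a planned stream. Just before step $t\in[T]$, having seen $y^0,\dots,y^{t-1}$, it may *interrupt at $t$* and replace the planned records for steps $t,\dots,T$. It interrupts at most $r$ times, and the algorithm is not notified.

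An *$r$-record adversary* is the special case that fixes $r$ steps in advance and changes only the records at those steps. Adversaries may be randomized.

An algorithm is *$\beta$-accurate* against a class of adversaries if, against each of them, all its outputs are valid with probability at least $1-\beta$.

**Definition 2.3.** Fix $\varepsilon>0$ and $\delta,T,r,\beta$. The *price* is the infimum of the values $\varepsilon'$ for which some $\eta>0$ has the following property. Every problem with horizon $T$ that has an obliviously $(\varepsilon,0)$-DP algorithm, $\eta$-accurate on fixed streams, also has an adaptively $(\varepsilon',\delta)$-DP algorithm that is $\beta$-accurate against $r$-interruption adversaries.

Our bounds are unchanged if the definition uses $r$-record adversaries.

## 3 The Price of $r$ Adaptive Individuals

We give the transformation in Section 3.1, prove it optimal in Section 3.2, and estimate $\Phi$ in Section 3.3. Throughout, $\kappa=\varepsilon\tanh(\varepsilon/2)$.

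### 3.1 Algorithm for Partly Adaptive Streams

**Theorem 3.1.** Let $\mathcal A$ be obliviously $(\varepsilon,0)$-DP and $\eta$-accurate on fixed streams. For every $m\in\{r,\dots,T\}$ there is an algorithm $\mathcal B$ that is

1. $(\beta+(m+1)\eta)$-accurate against $r$-interruption adversaries;
2. adaptively $((m+1)\varepsilon+\ell_m,\,0)$-DP; and
3. adaptively $\big((m+1)\kappa+\ell_m+\varepsilon\sqrt{2(m+1)\ln(1/\delta)},\,\delta\big)$-DP for every $\delta\in(0,1)$.

Let $\gamma=\min\{1,\beta/(1-\lambda_m)\}$, with $\gamma=1$ if $m=T$. To *restart* is to start an independent copy of $\mathcal A$, feed it the stream so far, and output only its answer for the current step.

> **Algorithm $\mathcal B$.**
>
> With probability $\gamma$, enter *blind mode* and draw a uniform $m$-element set $F\subseteq[T]$. Otherwise enter *watchful mode*, take $r$ tokens, and draw a uniform string $z\in\{0,1\}^{T-r}$ with $m-r$ ones.
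>
> At step $0$, start the first copy of $\mathcal A$ and output its answer.
>
> At step $t\in[T]$, compute the current copy's answer, called the *candidate*.
>
> * In blind mode, restart if $t\in F$.
> * In watchful mode, if a token remains and either the candidate is invalid or $z$ is exhausted, spend a token and restart. Otherwise read the next bit of $z$, and restart if it is $1$.
>
> If there is no restart, output the candidate.

Each watchful step consumes one token or one bit, and there are $T$ of these in total. So the algorithm is well defined and restarts exactly $m$ times in either mode.

*Proof of Theorem 3.1.* By averaging, it suffices to consider deterministic adversaries.

**Accuracy.** Call a copy *good* if all its answers would be valid on the stream that is planned when the copy starts. That stream is independent of the copy's coins, so all copies are good with probability at least $1-(m+1)\eta$. A good copy started at step $t'$ can give an invalid answer at step $t$ only if there is an interruption in $(t',t]$. In particular, its first output is valid.

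Suppose all copies are good and the mode is watchful. An invalid output requires an invalid candidate when no token remains. Once $z$ is exhausted, every remaining step has a token, so all $r$ tokens must have been spent on earlier invalid candidates. This gives $r+1$ invalid candidates from different copies. Their intervals $(t',t]$ are disjoint and each contains an interruption, which is impossible.

In blind mode, good copies give valid outputs provided that every interruption lies in $F$. We claim that this has probability at least $\lambda_m$, by a version of the folklore "next card is red" argument. Pad the adversary with vacuous interruptions in the last steps so that it makes exactly $r$. Suppose $n$ steps, $k$ restarts, and $j$ interruptions remain. Then all remaining interruptions lie in $F$ with conditional probability $\binom kj/\binom nj$. This follows by induction on $n$, since interrupting now and waiting give, respectively,
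$$\frac kn\cdot\frac{\binom{k-1}{j-1}}{\binom{n-1}{j-1}}=\frac{\binom kj}{\binom nj}\qquad\text{and}\qquad\frac{\frac kn\binom{k-1}{j}+\frac{n-k}n\binom kj}{\binom{n-1}{j}}=\frac{\binom kj}{\binom nj}.$$
The total failure probability is thus at most $\gamma(1-\lambda_m)+(m+1)\eta\le\beta+(m+1)\eta$.

**Pure privacy.** We bound the privacy loss of a transcript $w$ that determines the adversary's view. It consists of the set of restart steps and one *block* for each copy $j=0,\dots,m$. The block lists the copy's answers from the step at which it starts through the step at which it is discarded, or through step $T$ for the last copy. Discarded candidates are thus included.

The transcript determines the adversary's two streams $x^L,x^R$, which differ in at most one record. Let $a_j^s(w)$ be the probability that $\mathcal A$, on the fixed stream $x^s$, gives the answers in block $j$ at the corresponding steps. By the privacy of $\mathcal A$, the numbers $a_j^L,a_j^R$ vanish together, and otherwise
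$$Z_j:=\ln(a_j^L/a_j^R)\in[-\varepsilon,\varepsilon].$$

On side $s$, the game produces $w$ exactly when each copy's coins produce its block on $x^s$, and the choice of $F$ or $z$ is consistent with $w$. In blind mode exactly one $F$ is consistent. In watchful mode at most one $z$ is consistent. Indeed, $w$ and $s$ determine which candidates are valid, so replaying the run identifies every token spent and every bit read. Since $\binom{T-r}{m-r}=\lambda_m\binom Tm$, we obtain
$$\Pr\nolimits_s[w]=\frac{\rho_s(w)}{\binom Tm}\prod_{j=0}^m a_j^s(w),\qquad\text{where }\rho_s(w)\in\left\{\gamma,\ \gamma+\frac{1-\gamma}{\lambda_m}\right\}.$$
By the choice of $\gamma$, the ratio of these two values is $1+(1-\gamma)/(\gamma\lambda_m)=e^{\ell_m}$. Hence
$$\ln\frac{\Pr_L[w]}{\Pr_R[w]}\le\ell_m+\sum_{j=0}^mZ_j.\tag{2}$$
Together with the symmetric bound, this proves part 2.

**Approximate privacy.** Run the game on side $L$. Condition on the mode, on $F$ or $z$, and on blocks $0,\dots,j-1$. The answers of copy $j$ so far then determine whether its block continues and, if so, the next record on each side. The possible blocks are therefore the leaves of a finite tree. Both $a_j^L$ and $a_j^R$ are probability distributions on these leaves, and the block is distributed as $a_j^L$.

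The conditional mean of $Z_j$ is thus $\mathbb E[X\ln X]$, where $X=a_j^L/a_j^R$ under $a_j^R$. We have $X\in[e^{-\varepsilon},e^\varepsilon]$ and $\mathbb EX=1$. By convexity, the mean is largest when $X$ takes only the two endpoint values, and then it equals $\kappa$. The Azuma–Hoeffding inequality gives
$$\Pr\nolimits_L\left[\sum_jZ_j>(m+1)\kappa+\varepsilon\sqrt{2(m+1)\ln(1/\delta)}\right]\le\delta.$$
With (2) and the symmetric argument on side $R$, this proves part 3. ∎

For the upper bounds in Theorem 1.1, apply Theorem 3.1 with $\beta-(T+1)\eta$ in place of $\beta$, choose the best $m$, and let $\eta\to0$. This uses the continuity of $\Phi$ in $\beta$. Part 2 of Theorem 1.1 also uses
$$\varepsilon^2\le\tfrac94\kappa\qquad\text{for }0<\varepsilon\le1,\tag{3}$$
which holds because $\tanh(\varepsilon/2)\ge0.46\,\varepsilon$ in this range.

### 3.2 A Matching Lower Bound

**Definition 3.2** (Masked correlated vectors)**.** Let $\alpha=\tanh(\varepsilon/2)$ and $\tau=d^{-1/3}$. The problem $\mathcal Q_d$ is as follows.

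* **Setup.** Individual $i\in[d]$ holds a bit $b_i\in\{\pm1\}$ and a key share $k_i\in\{\pm1\}^{T\times2\times d}$. The key $K=k_1\odot\dots\odot k_d$ consists of vectors $K_{t,c}\in\{\pm1\}^d$ for $t\in[T]$ and $c\in\{1,2\}$.
* **Arrivals.** The record at step $0$ is ignored. The record at step $t\in[T]$ is a pair of vectors $w_{t,1},w_{t,2}\in\{\pm1\}^d$.
* **Validity.** A vector $y\in\{\pm1\}^d$ *satisfies* $v$ if $|\langle y-\alpha b,v\rangle|\le\tau d$. The output $y^t$ is valid if it satisfies $b$ and every $w_{t',c}\odot K_{t',c}$ with $t'\le t$.

On fixed streams, the algorithm of [BSU17, BGW26] solves this problem. It draws one vector $y$ whose coordinates are independent with means $\alpha b_i$, and outputs $y$ at every step. This is $(\varepsilon,0)$-DP because $(1+\alpha)/(1-\alpha)=e^\varepsilon$. By Hoeffding's inequality, it fails with probability at most $2(2T+1)e^{-d^{1/3}/2}$, which tends to $0$ as $d$ grows. The next theorem therefore gives the lower bounds in Theorem 1.1.

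Let $\mu_+$ and $\mu_-$ be the distributions of a sequence of independent signs with means $\alpha$ and $-\alpha$, respectively. The length will be clear from context.

**Theorem 3.3.** Fix $\varepsilon,T,r,\beta$, and fix $\varepsilon',\delta\ge0$ satisfying one of the following conditions.

1. $\delta=0$ and $\varepsilon'<\Phi(\varepsilon)$.
2. $\varepsilon\le1$, $\beta\le\frac12$, $\Psi=\Phi(\kappa)\ge25$, $\delta\le1/(4\sqrt\Psi)$, and $\varepsilon'\le\Psi-5\sqrt\Psi$.
3. $r=T$ and $\delta<(1-\beta)\delta^*$, where $\delta^*=\max_{S\subseteq\{\pm1\}^{T+1}}\big(\mu_+(S)-e^{\varepsilon'}\mu_-(S)\big)$.

Then for all sufficiently large $d$, no adaptively $(\varepsilon',\delta)$-DP algorithm for $\mathcal Q_d$ is $\beta$-accurate against $r$-record adversaries.

By [KOV15], the adaptive composition of $T+1$ algorithms, each $(\varepsilon,0)$-DP, is $(\varepsilon',\delta^*)$-DP. So part 3 nearly matches the algorithm that restarts at every step.

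In the rest of this subsection, $o(1)$ denotes a quantity that tends to $0$ as $d\to\infty$, uniformly over algorithms, with all other parameters fixed.

#### Fresh steps and probes

Given $b$ and the outputs, let $e_i^t=b_iy_i^t$. The *history* of individual $i$ at step $t$ is $h_i^t=(e_i^0,\dots,e_i^{t-1})$. Define
$$D_t(h)=\frac1d\sum_{i:\,h_i^t=h}(e_i^t-\alpha),\qquad\Delta_t=\sum_{h\in\{\pm1\}^t}|D_t(h)|.$$
Draw a threshold $\theta$ uniformly from $[d^{-1/6},2d^{-1/6}]$, independently of everything else. Step $t$ is *fresh* if $\Delta_t\le\theta$. In this subsection, $F$ is the set of fresh steps in $[T]$. If $y^0$ is valid, then $\Delta_0\le\tau$, so step $0$ is fresh.

**Lemma 3.4.** Fix $b$, the outputs, $\theta$, and a set $G$ of fresh steps. For uniform $i\in[d]$, the distribution of $(e_i^t)_{t\in G}$ is within total variation distance $|G|\theta/2$ of $\mu_+$.

*Proof.* Let $t=\max G$ and $G'=G\setminus\{t\}$. For a sign pattern $\pi$ on $G'$ and a sign $c$,
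$$\Pr_i\big[e_i^{G'}=\pi,\ e_i^t=c\big]-\frac{1+c\alpha}2\Pr_i\big[e_i^{G'}=\pi\big]=\frac c2\sum_{h\text{ extending }\pi}D_t(h).$$
So replacing the last coordinate with an independent sign of mean $\alpha$ changes the distribution by at most $\Delta_t/2$ in total variation. Induct on $|G|$. ∎

A *probe* for $b$ at step $t$ is the following random vector $v$, which depends only on $b$ and $y^0,\dots,y^{t-1}$. Draw independent uniform values $g(h)\in[-1,1]$ for all $h\in\{\pm1\}^t$. Then draw independent signs $u_i$ with means $g(h_i^t)$, and set $v_i=b_iu_i$.

**Lemma 3.5.** Fix $b$, $y^0,\dots,y^t$, and $\theta$ such that step $t$ is not fresh. Then $y^t$ satisfies a random probe for $b$ at step $t$ with probability $o(1)$.

*Proof.* Let $X=\frac1d\langle y^t-\alpha b,v\rangle=\frac1d\sum_i(e_i^t-\alpha)u_i$. Given $g$, it has mean $\bar X=\sum_hg(h)D_t(h)$ and variance at most $4/d$. By Chebyshev's inequality, $\Pr[|X-\bar X|>\tau]\le4d^{-1/3}$.

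Some $h$ has $|D_t(h)|\ge2^{-T}d^{-1/6}$. Conditioning on all the other values of $g$ gives
$$\Pr[|\bar X|\le2\tau]\le\frac{2\tau}{|D_t(h)|}\le2^{T+1}d^{-1/6}.$$
The sum of the two bounds is an upper bound on $\Pr[|X|\le\tau]$. ∎

An algorithm that holds the key can read a probe and tailor its output to it. We will apply Lemma 3.5 only to probes that the algorithm cannot read.

#### Two adversaries

The *accuracy adversary* $\mathcal D$ draws uniform setup records, a uniform $r$-element set $J\subseteq[T]$, and a uniform slot $c\in\{1,2\}$. At each $t\in J$ it draws a probe $v_t$ for $b$ and sends $w_{t,c}=v_t\odot K_{t,c}$. All its other vectors are uniform and drawn in advance. This is an $r$-record adversary.

Say that the probes *pass* if $y^t$ satisfies $v_t$ for every $t\in J$. For an algorithm running against $\mathcal D$, define
$$p_m=\Pr[\text{step $0$ is fresh},\ |F|=m,\ \text{the probes pass}],$$
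$$f_m=\Pr[\text{step $0$ is fresh},\ |F|=m,\ \text{the probes do not pass}].$$
If the algorithm is $\beta$-accurate, then
$$\sum_mp_m\ge1-\beta\qquad\text{and}\qquad\sum_mf_m\le\beta.\tag{4}$$

The *privacy adversary* runs two versions of $\mathcal D$ in one stream.

1. It draws a uniform index $I\in[d]$ and uniform setup records for all $i\ne I$. At position $I$ it submits $(\sigma,k^L)$ and $(-\sigma,k^R)$, where the sign $\sigma$ and the two shares are independent and uniform. This defines a bit vector $b^s$ and a key $K^s$ for each side $s$.
2. It draws independent uniform $r$-element sets $J^L,J^R\subseteq[T]$ and a uniform ordering $(c^L,c^R)$ of the two slots. It also draws $\theta$.
3. For each $s$ and each $t\in J^s$, it draws a probe $v_t^s$ for $b^s$ and sends $w_{t,c^s}=v_t^s\odot K^s_{t,c^s}$. All other vectors are uniform.

We judge whether the $s$-probes pass using $b^s$, and we compute freshness using $b^L$. For $S\subseteq\{\pm1\}^{m+1}$, define two events on this adversary's view:
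$$E_m(S)=\big\{\text{step $0$ is fresh},\ |F|=m,\ (\sigma y_I^t)_{t\in F\cup\{0\}}\in S\big\},$$
$$E_m^*(S)=E_m(S)\cap\{\text{the $L$-probes pass and the $R$-probes do not}\}.$$

**Lemma 3.6.** For every algorithm, every $m\in\{0,\dots,T\}$, and every $S$,
$$\Pr\nolimits_L[E_m(S)]\ge(p_m+f_m)\,\mu_+(S)-o(1),\qquad\Pr\nolimits_R[E_m(S)]\le(p_m+f_m)\,\mu_-(S)+o(1),\tag{5}$$
$$\Pr\nolimits_L[E_m^*(S)]\ge p_m(1-\lambda_m)\,\mu_+(S)-o(1),\qquad\Pr\nolimits_R[E_m^*(S)]\le f_m\lambda_m\,\mu_-(S)+o(1).\tag{6}$$

*Proof.* Changing one coordinate of $b$ changes each $\Delta_t$ by at most $4/d$. The threshold $\theta$ is independent of the interaction. So $b^L$ and $b^R$ give the same fresh steps, except with probability at most $4(T+1)d^{-5/6}=o(1)$.

Let $s$ be the true side and $\bar s$ the other one. The algorithm never receives $k^{\bar s}$, so the vectors of $K^{\bar s}$ act as independent one-time pads on the $\bar s$-probes. We may therefore generate the same experiment by sending uniform vectors in slot $c^{\bar s}$ and drawing $J^{\bar s}$ and its probes after the run. The setup records that the algorithm receives are uniform whatever the value of $I$. This has two consequences.

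* The run, together with $b^s$, $J^s$, and the $s$-probes, is distributed as a run against $\mathcal D$.
* Given these and $\theta$, the index $I$ and the set $J^{\bar s}$ are independent and uniform. Given these too, the $\bar s$-probes are ordinary random probes for $b^{\bar s}$ and the now fixed outputs.

Condition on the run and $\theta$, and suppose that, with respect to $b^s$, step $0$ and exactly $m$ other steps are fresh. Since $\sigma=b_I^L=-b_I^R$, Lemma 3.4 shows that the signs $\sigma y_I^t$ at these steps lie in $S$ with probability $\mu_+(S)\pm o(1)$ on side $L$, and $\mu_-(S)\pm o(1)$ on side $R$. With the first paragraph, this proves (5).

Now condition on $I$ as well, and suppose that $b^{\bar s}$ gives the same fresh steps. The set $J^{\bar s}$ consists entirely of fresh steps with probability $\lambda_m$. If it does not, then by Lemma 3.5 the $\bar s$-probes pass with probability $o(1)$. So they pass with probability at most $\lambda_m+o(1)$.

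On side $L$, the event $E_m^*(S)$ requires the true side's probes to pass and the other probes not to. This gives the factors $p_m$ and $1-\lambda_m$. On side $R$ it requires the reverse, which gives $f_m$ and $\lambda_m$. This proves (6). ∎

*Proof of Theorem 3.3.* Suppose that an adaptively $(\varepsilon',\delta)$-DP, $\beta$-accurate algorithm exists for arbitrarily large $d$.

**Part 1.** Write $\varepsilon'=\Phi(\varepsilon)-\xi$ with $\xi>0$. For each $m$, let $S$ contain only the all-ones sequence. Then $\mu_+(S)$ is a positive constant, and $\mu_+(S)/\mu_-(S)=e^{(m+1)\varepsilon}$. We apply the privacy guarantee in three cases.

* If $m<r$, then $\lambda_m=0$, and (6) gives $p_m=o(1)$.
* If $m\ge r$ and $\ell_m=0$, then $\varepsilon'\le(m+1)\varepsilon-\xi$. Now (5) gives $(1-e^{-\xi})(p_m+f_m)\le o(1)$, so again $p_m=o(1)$.
* If $m\ge r$ and $\ell_m>0$, then $\lambda_m<1$ and $\varepsilon'\le(m+1)\varepsilon+\ell_m-\xi$. Now (6) gives
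$$p_m\le e^{\ell_m-\xi}\frac{\lambda_m}{1-\lambda_m}f_m+o(1)=e^{-\xi}\,\frac{1-\beta}\beta f_m+o(1).$$

Summing over $m$ and using (4) yields $1-\beta\le e^{-\xi}(1-\beta)+o(1)$, a contradiction.

**Part 2.** Put $\zeta=1/\sqrt\Psi$ and $a_m=(m+1)\kappa$. Let
$$S_m=\Big\{z\in\{\pm1\}^{m+1}:\ \varepsilon\sum_jz_j\ge a_m-3\sqrt{a_m}\Big\}.$$
Under $\mu_+$, the quantity $\varepsilon\sum_jz_j$ has mean $a_m$ and, by (3), variance at most $\frac94a_m$. Chebyshev's inequality gives $\mu_+(S_m)\ge\frac34$. Since $\mu_-(z)=e^{-\varepsilon\sum_jz_j}\mu_+(z)$, we also have $\mu_-(S_m)\le e^{-a_m+3\sqrt{a_m}}$.

Let $E$ be the disjoint union of the events $E_m^*(S_m)$ for $m\le(1-\zeta)T$ and the events $E_m(S_m)$ for larger $m$. In the first range, $\lambda_m\le m/T\le1-\zeta$. So Lemma 3.6 and (4) give
$$\Pr\nolimits_L[E]\ge\tfrac34\zeta(1-\beta)-o(1)\ge\tfrac38\zeta-o(1).$$

For side $R$, we use that $x-3\sqrt x$ is increasing for $x\ge\frac94$. In the first range, the terms with $m<r$ have $\lambda_m=0$. The others satisfy $\beta\lambda_m\le e^{-\ell_m}$ and $a_m+\ell_m\ge\Psi$, so
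$$f_m\lambda_m\,\mu_-(S_m)\le\frac{f_m}\beta e^{-\Psi+3\sqrt\Psi}.$$
In the second range, $a_m\ge(1-\zeta)(T+1)\kappa\ge\Psi-\sqrt\Psi$, because $\Psi\le(T+1)\kappa$. Hence $\mu_-(S_m)\le e^{-\Psi+4\sqrt\Psi}$. Summing gives
$$\Pr\nolimits_R[E]\le2e^{-\Psi+4\sqrt\Psi}+o(1).$$
Privacy now implies $\frac38\zeta\le2e^{-\sqrt\Psi}+\frac14\zeta+o(1)$. In the limit this says $e^{\sqrt\Psi}\le16\sqrt\Psi$, which is false for $\Psi\ge25$.

**Part 3.** Here $\lambda_m=0$ for all $m<T$. Let $S$ attain $\delta^*$, and let $E$ be the union of $E_T(S)$ and the events $E_m^*(\{\pm1\}^{m+1})$ for $m<T$. Since $\delta^*\le1$,
$$\delta\ge\Pr\nolimits_L[E]-e^{\varepsilon'}\Pr\nolimits_R[E]\ge\sum_{m<T}p_m+(p_T+f_T)\delta^*-o(1)\ge(1-\beta)\delta^*-o(1).$$
This contradicts the assumption on $\delta$. ∎

### 3.3 The Size of the Price

**Proposition 3.7.**

1. For $0<a\le1$ and $\beta\le\frac14$, we have $\Phi(a)=\Theta\big(\min\{aT,\ r\ln(1+aT/r)+\ln(1/\beta)\}\big)$, with absolute constants.
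2. For fixed $a>0$, $r$, and $\beta$, we have $\Phi(a)=r\ln T+O(1)$ as $T\to\infty$.
3. If $r=T$ or $\beta\le e^{-aT}/(2T)$, then $\Phi(a)=(T+1)a$.

*Proof.* For $m\ge r$ we have $(m/eT)^r\le\lambda_m\le(m/T)^r$. Hence
$$\ell_m\le r\ln\frac{eT}m+\ln\frac1\beta,\qquad\text{and}\qquad\ell_m\ge r\ln\frac Tm+\ln\frac{1-\beta}{2\beta}\quad\text{if }m\le T/2.\tag{7}$$

For the upper bound in part 1, taking $m=T$ gives $\Phi(a)\le2aT$. This suffices when $aT<r$. Otherwise we can also take $m=\lceil r/a\rceil$, which gives $\Phi(a)\le3r+r\ln(eaT/r)+\ln(1/\beta)$.

For the lower bound, every $m>T/2$ costs at least $aT/2$. For $m\le T/2$, combine (7) with $\ln\frac{1-\beta}{2\beta}\ge\frac14\ln\frac1\beta$ and
$$am+r\ln\frac Tm\ge r\ln\left(\Big(1+\frac{am}r\Big)\frac Tm\right)\ge r\ln\left(1+\frac{aT}r\right).$$

For part 2, the choice $m=r$ gives the upper bound. The lower bound follows from the same two cases, because $am-r\ln m$ is bounded below.

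Part 3 is immediate when $r=T$. Otherwise every $m<T$ has $(1-\lambda_m)/\lambda_m\ge1/T$, so the assumption on $\beta$ gives $\ell_m\ge aT$. The minimum is then attained at $m=T$. ∎

## 4 One Adaptive Individual in the Correlated Vector Problem

We now return to the problem of [BGW26], which has no masks. We number its steps from $0$ and make its tolerance a parameter.

**Definition 4.1.** In the problem $\mathcal P^{\alpha,\tau,d,T}$, the setup records are bits $b_1,\dots,b_d\in\{\pm1\}$, and the record at step $t$ is a vector $v_t\in\{\pm1\}^d$. As before, $y\in\{\pm1\}^d$ *satisfies* $v$ if $|\langle y-\alpha b,v\rangle|\le\tau d$. The output $y^t$ is valid if it satisfies $b,v_0,\dots,v_t$. The problem of [BGW26] has $\tau=\alpha^2/100$.

An *echo adversary* fixes $b$ and a step $s\in\{0,\dots,T-1\}$ in advance. It sends $v_{s+1}=y^s$, and it sends the all-ones vector at every other step.

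**Theorem 4.2.** Let $0<\alpha<\frac12$.

1. Let $\tau=\alpha^2/100$ and $T=2\lceil40/\alpha^2\rceil$. For every $d$, no adaptively $(\frac15,\frac1{20})$-DP algorithm is $\frac1{100}$-accurate against echo adversaries.
2. Let $\tau=1/T$ and $d\ge T^3$. Every adaptively $(\varepsilon',1/T)$-DP algorithm that is $\frac14$-accurate against echo adversaries has $e^{\varepsilon'}>\alpha\sqrt T/30$.

In the setting of part 2, one run of randomized response is $(\ln\frac{1+\alpha}{1-\alpha},0)$-DP. On any fixed stream it fails with probability at most $2(T+2)e^{-T/2}$.

The idea is that the algorithm must protect the privacy of the echoing individual. It must therefore often behave as if an echo had arrived even when none has. We then reconstruct $b$ from a run with no adaptive record at all. The decoding step is the second-moment reconstruction argument of [BSU17], which [BGW26] also uses.

*Proof of Theorem 4.2.* Call a step $s<T$ *good* if every output satisfies $b$ and every $y^t$ with $t>s$ satisfies $y^s$. Against the echo adversary for $s$, a $\beta$-accurate algorithm makes $s$ good with probability at least $1-\beta$.

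The *quiet stream* for $b$ has the all-ones vector at every step. The echo run and the quiet run are the two sides of a privacy game whose challenge is at step $s+1$. So they are indistinguishable.

**Decoding.** Given $k$, the decoder looks for $k$ steps whose outputs have pairwise inner products at most $(\alpha^2+\alpha\tau+\tau)d$. It averages the outputs of the first such set to get $\bar y$, and returns $\tilde b=\operatorname{sign}(\bar y)$. If there is no such set, it returns a fixed vector. It does not use $b$.

Suppose at least $k$ steps are good. The search then succeeds, because good steps $s<t$ satisfy
$$\langle y^t,y^s\rangle\le\alpha\langle b,y^s\rangle+\tau d\le(\alpha^2+\alpha\tau+\tau)d.$$
Whichever set is found, all its outputs satisfy $b$, so $\langle\bar y,b\rangle\ge(\alpha-\tau)d$. Expanding the square gives $\|\bar y-\alpha b\|_2^2\le(1/k+3\alpha\tau+\tau)d$. Each wrong coordinate of $\tilde b$ contributes at least $\alpha^2$ to the left side. So the fraction of wrong coordinates is at most
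$$\frac{1/k+2.5\tau}{\alpha^2}.\tag{8}$$

From now on, the algorithm runs on the quiet stream for a uniformly random $b$.

**Part 1.** By privacy, each step $s<T$ fails to be good with probability at most $e^{1/5}/100+1/20<0.063$. By Markov's inequality, at least $k=T/2$ steps are good with probability at least $0.874$. For this $k$, the bound (8) is at most $0.05$. So for uniform $i$,
$$\Pr[\tilde b_i=b_i]\ge0.874\cdot0.95>0.8.$$
Privacy for the bit $b_i$ gives $\Pr[\tilde b_i=b_i]\le e^{1/5}\Pr[\tilde b_i\ne b_i]+\frac1{20}$. This implies $\Pr[\tilde b_i=b_i]<0.58$, a contradiction.

**Part 2.** Put $C=e^{\varepsilon'}\ge1$, and suppose that $C\le\alpha\sqrt T/30$. In particular, $T>3600$. By privacy, each step $s<T$ is good with probability at least $(\frac34-\frac1T)/C\ge1/(2C)$. Hence at least $k=\lceil T/(4C)\rceil$ steps are good with probability at least $1/(4C)$. For this $k$, the bound (8) is at most $6.5C/(\alpha^2T)\le1/(128C)$.

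Let $Q_j$ be the probability that $\tilde b$ has at most $j$ wrong coordinates. We have shown that $Q_{j_0}\ge1/(4C)$ for $j_0=\lfloor d/(128C)\rfloor$.

For each $b$ and $i$, consider the event that $\tilde b$ agrees with $b$ at $i$ and is within Hamming distance $j$ of $b$. Let $b'$ be $b$ with bit $i$ flipped. The same event says that $\tilde b$ disagrees with $b'$ at $i$ and is within distance $j+1$ of $b'$. Applying privacy to $b,b'$ and averaging over $b$ and $i$ gives
$$\left(1-\frac jd\right)Q_j\le C\,\frac{j+1}d\,Q_{j+1}+\frac1T.$$
For $j_0\le j\le d/(8C)-1$ we have $1/T\le Q_j/2$, so this inequality yields $Q_{j+1}\ge3Q_j$. Since $d\ge T^3$ and $C\le\sqrt T$, the range contains at least $T$ values of $j$. Thus $Q_{j_0+T}\ge3^T/(4C)>1$, a contradiction. ∎
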